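\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Direct Proof of Sampling Observability\\ for Heat Equations with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sampling observability theorem of Ma, Wang and Zhang for the Dirichlet heat equation with lower-order memory on a bounded $C^2$ domain. The solution is observed on nonempty open regions at finitely many instants, at which backward uniqueness is assumed. The theorem says that the observations define a norm equivalent to the $\mathcal H^{-4}$-norm of the initial datum if the regions used at instants where the kernel is nonzero cover the closed domain, and only if they cover it up to a null set. We replace the original compactness--uniqueness argument by a polynomial in the heat semigroup, which removes the low modes and is almost local. The kernel needs only to be continuous, rather than $C^2$. We also show, for the kernel $M\equiv1$, that a cover up to a null set need not be sufficient.
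\end{abstract}

\section{Introduction}

Throughout, $\Omega\subset\mathbb R^n$ ($n\geq1$) is a bounded connected open set of class $C^2$. We work with the equation
\begin{equation}\label{eq}
\begin{cases}
\partial_ty(t,x)-\Delta y(t,x)+\int_0^tM(t-r)y(r,x)\,dr=0,&t>0,\ x\in\Omega,\\
y(t,x)=0,&t>0,\ x\in\partial\Omega,\\
y(0,\cdot)=y_0\in L^2(\Omega),
\end{cases}
\end{equation}
under the following hypothesis:
\begin{itemize}
\item[$(\mathcal A)$] The kernel $M:[0,+\infty)\to\mathbb R$ is continuous.
\end{itemize}
Picard iteration gives a unique mild solution $y(\cdot;y_0)\in C([0,+\infty);L^2(\Omega))$.

Our purpose is to give a simpler proof of the results of Ma, Wang and Zhang \cite{MWZ} on recovering $y_0$ from the restrictions of $y(t_j;y_0)$ to regions $\omega_j$, $j=1,\dots,m$.

Memory changes the control properties of the heat equation. Null controllability from a fixed proper region can fail, as shown in \cite{GI,HP} for memory in the principal part and in \cite{SV} for lower-order memory. Positive results with moving regions were obtained in \cite{CZZ,WZZ2}. The flow decomposition of Wang, Zhang and Zuazua \cite{WZZ1} explains this behavior: at high frequencies, the flow of \eqref{eq} acts like $-M(t)\Delta^{-2}$.

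Observation at finitely many instants was treated in \cite{MWZ}, for $C^2$ kernels. The proof there, the only one known to us, follows the compactness--uniqueness strategy of \cite{BLR}. It imports the flow decomposition with its remainder estimate from \cite{WZZ1,WZZ2}, and derives an inequality with a compact error term. It then shows that the unobserved data form a finite-dimensional space, raises their regularity with a partition of unity, and deduces that this space is invariant under $\Delta$ and hence trivial. A second weak compactness argument removes the error term.

We use a different device, modeled on Haraux's method for nonharmonic Fourier series \cite{Haraux} (see also \cite{KL}). Haraux removes finitely many frequencies by an averaging operator which slightly enlarges the time interval. We remove them by a polynomial in the heat semigroup which, up to a very small error, slightly enlarges the spatial regions. This error is controlled by the exponential weight method of Gaffney \cite{Gaffney} and Davies \cite{Davies}. For another constructive alternative to compactness--uniqueness, in the case of waves, see \cite{LL}.

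We now fix the notation. All functions are real-valued. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_S$ for the norm of $L^2(S)$. Let $A=\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$. Let $(e_k)_{k\geq1}$ be an orthonormal basis with $-Ae_k=\lambda_ke_k$, where $0<\lambda_1\leq\lambda_2\leq\cdots\to+\infty$. The space $\mathcal H^{-4}$ is the completion of $L^2(\Omega)$ for the norm $\|y_0\|_{\mathcal H^{-4}}:=\|A^{-2}y_0\|$. An \emph{observation region} is a nonempty, relatively open subset of $\overline\Omega$.

The next three definitions are those of \cite{MWZ}. In them, $t_1,\dots,t_m>0$ are instants and $\omega_1,\dots,\omega_m$ are observation regions.

\begin{definition}[Two-sided sampling observability inequality]
This inequality holds at $\{t_j\}_{j=1}^m$ and $\{\omega_j\}_{j=1}^m$ if, for some $C>0$ and all $y_0\in L^2(\Omega)$,
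\begin{equation}\label{obs}
C^{-1}\|y_0\|_{\mathcal H^{-4}}\leq\sum_{j=1}^m\|y(t_j;y_0)\|_{\omega_j}\leq C\|y_0\|_{\mathcal H^{-4}}.
\end{equation}
\end{definition}

\begin{definition}[Backward uniqueness]
Backward uniqueness holds at $\{t_j\}_{j=1}^m$ if $y_0=0$ is the only datum in $L^2(\Omega)$ with $y(t_1;y_0)=\cdots=y(t_m;y_0)=0$ in $\Omega$.
\end{definition}

\begin{definition}[Geometric observation conditions]
The geometric observation condition is
\begin{equation}\label{goc}
\sum_{j=1}^m|M(t_j)|\chi_{\omega_j}(x)>0\quad\text{for every }x\in\overline\Omega,
\end{equation}
and its weak form is
\begin{equation}\label{wgoc}
\sum_{j=1}^m|M(t_j)|\chi_{\omega_j}(x)>0\quad\text{for almost every }x\in\overline\Omega.
\end{equation}
\end{definition}

Here is the first main theorem.

\begin{theorem}\label{thm1}
Assume $(\mathcal A)$. Let $t_1,\dots,t_m>0$ be instants at which backward uniqueness holds, and let $\omega_1,\dots,\omega_m$ be observation regions. Then $(i)\Rightarrow(ii)\Rightarrow(iii)$, where:
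\begin{itemize}
\item[(i)] the geometric observation condition \eqref{goc} holds;
\item[(ii)] the two-sided sampling observability inequality \eqref{obs} holds;
\item[(iii)] the weak geometric observation condition \eqref{wgoc} holds.
\end{itemize}
\end{theorem}

\begin{remark}
For $M\in C^2([0,+\infty))$, this is \cite[Theorem 1.7]{MWZ}. Whether $(iii)$ implies $(ii)$ was left open in \cite[Remarks 2.4 and 3.2]{MWZ}. Section \ref{sec5} shows that in general it does not.
\end{remark}

The second main theorem, which is \cite[Theorem 1.9]{MWZ} for $C^2$ kernels, identifies the admissible instants.

\begin{theorem}\label{thm2}
Assume $(\mathcal A)$ and let $t_1,\dots,t_m>0$. Then $(i)\Leftrightarrow(ii)$, where:
\begin{itemize}
\item[(i)] the inequality \eqref{obs} holds for some observation regions $\omega_1,\dots,\omega_m$;
\item[(ii)] backward uniqueness holds at $\{t_j\}_{j=1}^m$, and $\sum_{j=1}^m|M(t_j)|>0$.
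\end{itemize}
\end{theorem}

The contributions of this paper are the following.
\begin{itemize}
\item[(i)] The inequality \eqref{obs} is obtained by a direct estimate. The space of unobserved data, the regularity and invariance arguments, and both weak compactness arguments are no longer needed.
\item[(ii)] The flow decomposition is replaced by one scalar limit, proved in a few lines. This is why continuous kernels are allowed. No result of \cite{MWZ,WZZ1,WZZ2} is used.
\item[(iii)] An example with $M\equiv1$ shows that \eqref{wgoc} and backward uniqueness do not imply \eqref{obs}.
\end{itemize}

Section \ref{sec2} estimates the high and low frequencies separately. Section \ref{sec3} constructs the filter which links them, and Section \ref{sec4} proves the two theorems. Section \ref{sec5}, which is not needed for these proofs, contains the example.

\section{High and low frequency estimates}\label{sec2}

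In this section we reduce \eqref{obs} to an inequality in $L^2(\Omega)$ and treat the two frequency ranges. We assume $(\mathcal A)$, and fix instants $t_j>0$ and observation regions $\omega_j$, $1\leq j\leq m$.

Write $(a*b)(t)=\int_0^ta(t-r)b(r)\,dr$. Projecting \eqref{eq} on the eigenfunctions gives
\begin{equation}\label{series}
y(t;y_0)=\sum_{k\geq1}\xi_k(t)\langle y_0,e_k\rangle e_k,
\quad\text{where}\quad
\xi_k'+\lambda_k\xi_k+M*\xi_k=0,\ \ \xi_k(0)=1.
\end{equation}
The next lemma is all that we need to know about the memory term.

\begin{lemma}\label{limit}
For every $t>0$, we have $\lambda_k^2\xi_k(t)\to-M(t)$ as $k\to+\infty$.
\end{lemma}

\begin{remark}
This limit is the leading term of the expansion in \cite[Theorem 3.1]{WZZ1}. Iterating Duhamel's formula is also the starting point of \cite{WZZ1,SV}. Since we need no rate of convergence, we never differentiate $M$.
\end{remark}

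\begin{proof}[Proof of Lemma \ref{limit}]
Put $\lambda=\lambda_k$, $\xi=\xi_k$ and $E(r)=e^{-\lambda r}$, and let $|\cdot|_p$ be the norm of $L^p(0,t)$. Duhamel's formula reads $\xi=E-M*E*\xi$. Since $|E|_1\leq1/\lambda$, Young's inequality gives $\lambda|\xi|_1\leq1+|M|_1|\xi|_1$. Thus $|\xi|_1\leq2/\lambda$ once $\lambda\geq2|M|_1$. Substituting the formula into itself, we get
\[
\xi=E-M*E*E+M*M*E*E*\xi.
\]
At time $t$, the first term is $e^{-\lambda t}$ and the last is at most $2|M|_\infty|M|_1\lambda^{-3}$ in absolute value. Both are $o(\lambda^{-2})$. Finally, $(E*E)(r)=re^{-\lambda r}$, so by dominated convergence,
\[
\lambda^2(M*E*E)(t)=\int_0^{\lambda t}M(t-r/\lambda)\,re^{-r}\,dr\longrightarrow M(t).\qedhere
\]
\end{proof}

By Lemma \ref{limit}, the formula $B_je_k:=\lambda_k^2\xi_k(t_j)e_k$ defines a bounded operator $B_j$ on $L^2(\Omega)$. By \eqref{series}, $y(t_j;y_0)=B_jA^{-2}y_0$. Set
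\[
Q(f):=\sum_{j=1}^m\|B_jf\|_{\omega_j},\qquad\beta:=\sum_{j=1}^m\|B_j\|_{\mathcal L(L^2(\Omega))}.
\]
The seminorm $Q$ satisfies $Q(f)\leq\beta\|f\|$, so the upper bound in \eqref{obs} always holds. Since $A^{-2}$ has dense range, \eqref{obs} is therefore equivalent to the existence of $C>0$ with
\begin{equation}\label{goal}
\|f\|\leq CQ(f)\quad\text{for all }f\in L^2(\Omega).
\end{equation}

Let $P_N$ be the orthogonal projection onto the span of $e_1,\dots,e_N$.

\begin{proposition}\label{freq}
$(i)$ There are numbers $\varepsilon_N\to0$ such that, for all $g\in L^2(\Omega)$ with $P_Ng=0$,
\begin{equation}\label{high}
\sum_{j=1}^m\|B_jg+M(t_j)g\|\leq\varepsilon_N\|g\|.
\end{equation}

$(ii)$ If backward uniqueness holds at $\{t_j\}_{j=1}^m$, then for each $N$ there is $C_N>0$ such that
\begin{equation}\label{low}
\|f\|\leq C_N\big(Q(f)+\|f-P_Nf\|\big)\quad\text{for all }f\in L^2(\Omega).
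\end{equation}
\end{proposition}

\begin{proof}
$(i)$ Take $\varepsilon_N=\sum_{j=1}^m\sup_{k>N}|\lambda_k^2\xi_k(t_j)+M(t_j)|$ and apply Lemma \ref{limit}.

$(ii)$ Each $e_k$ is real analytic in $\Omega$, because $e_k(x)\exp(\sqrt{\lambda_k}\,\tau)$ is harmonic in $\Omega\times\mathbb R$. Suppose that $f=P_Nf$ and $Q(f)=0$. Then $B_jf$ is analytic and vanishes on the nonempty open set $\omega_j\cap\Omega$, so $B_jf=0$ for every $j$. Backward uniqueness, applied to $y_0=A^2f\in L^2(\Omega)$, gives $f=0$.

Hence $Q$ is a norm on the finite-dimensional range of $P_N$. So there is $c_N>0$ such that, for all $f\in L^2(\Omega)$,
\[
\|P_Nf\|\leq c_NQ(P_Nf)\leq c_N\big(Q(f)+\beta\|f-P_Nf\|\big).
\]
Adding $\|f-P_Nf\|$ to both sides gives \eqref{low}.
\end{proof}

\section{Filtering a finite number of modes}\label{sec3}

It remains to estimate $f-P_Nf$ from local observations. The projection $I-P_N$ is nonlocal, so we replace it by
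\[
F_s:=\prod_{l=1}^N\big(e^{-s\lambda_l}I-e^{sA}\big),\qquad0<s\leq1.
\]

\begin{proposition}\label{filter}
Suppose that $\lambda_N<\lambda_{N+1}$, and put $\gamma:=(\lambda_{N+1}-\lambda_N)e^{-\lambda_{N+1}}$. The following hold for all $s\in(0,1]$ and $u\in L^2(\Omega)$.

$(i)$ We have $P_NF_su=0$ and
\begin{equation}\label{lower}
\|F_su\|\geq(\gamma s)^N\|u-P_Nu\|.
\end{equation}

$(ii)$ Let $\delta>0$, and let $U,\omega\subset\overline\Omega$ be measurable sets with $|x-x'|\geq\delta$ for all $x\in U$ and $x'\in\overline\Omega\setminus\omega$. Then
\begin{equation}\label{local}
\|F_su\|_U\leq4^N\big(\|u\|_\omega+e^{-\delta/\sqrt s}\|u\|\big).
\end{equation}
\end{proposition}

\begin{remark}
The loss in \eqref{lower} is a power of $s$, whereas the nonlocal error in \eqref{local} is smaller than every power of $s$. This comparison takes the place of the compactness--uniqueness argument.
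\end{remark}

\begin{proof}[Proof of Proposition \ref{filter}]
$(i)$ The operator $F_s$ multiplies $e_k$ by $\prod_{l=1}^N(e^{-s\lambda_l}-e^{-s\lambda_k})$. This product vanishes if $k\leq N$. If $k>N$, each factor is at least $e^{-s\lambda_N}-e^{-s\lambda_{N+1}}\geq\gamma s$.

$(ii)$ We may assume $U\neq\emptyset$. The Lipschitz weight $w(x):=\exp(-\operatorname{dist}(x,U)/\sqrt s)$ satisfies $|\nabla w|\leq w/\sqrt s$ almost everywhere. Let $v(r)=e^{rA}u$. For $r>0$, testing the heat equation with $w^2v\in H_0^1(\Omega)$ gives
\[
\frac12\frac{d}{dr}\|wv\|^2=-\|w\nabla v\|^2-2\int_\Omega(w\nabla v)\cdot(v\nabla w)\,dx\leq\|v\nabla w\|^2\leq\frac1s\|wv\|^2.
\]
Integrating over $(0,s)$, we find $\|w\,e^{sA}u\|\leq\exp(1)\|wu\|\leq3\|wu\|$ for every $u\in L^2(\Omega)$. Thus each factor of $F_s$ multiplies the weighted norm $u\mapsto\|wu\|$ by at most $4$, and
\[
\|wF_su\|\leq4^N\|wu\|.
\]
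This gives \eqref{local}, since $w=1$ on $U$, $w\leq1$ on $\omega$, and $w\leq e^{-\delta/\sqrt s}$ on $\overline\Omega\setminus\omega$.
\end{proof}

\section{Proof of the main results}\label{sec4}

In this section, $J:=\{j:M(t_j)\neq0\}$.

\begin{proof}[Proof of Theorem \ref{thm1}]
We treat the two implications in turn.

\medskip
\noindent\emph{Step 1. The implication $(i)\Rightarrow(ii)$.}
\medskip

By \eqref{goc}, $\{\omega_j\}_{j\in J}$ is an open cover of the compact set $\overline\Omega$. By Lebesgue's number lemma, there is $\delta>0$ such that the closed sets
\[
U_j:=\big\{x\in\overline\Omega:|x-x'|\geq\delta\text{ for all }x'\in\overline\Omega\setminus\omega_j\big\},\qquad j\in J,
\]
still cover $\overline\Omega$. Let $\mu:=\min_{j\in J}|M(t_j)|>0$. Since $\varepsilon_N\to0$ and $\lambda_N\to+\infty$, we can fix $N$ with $\varepsilon_N\leq\mu/2$ and $\lambda_N<\lambda_{N+1}$.

Let $f\in L^2(\Omega)$ and $s\in(0,1]$, and put $g:=F_sf$. Then $P_Ng=0$, so the covering property and \eqref{high} give
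\[
\mu\|g\|\leq\sum_{j\in J}\|M(t_j)g\|_{U_j}\leq\sum_{j\in J}\|B_jg\|_{U_j}+\frac\mu2\|g\|.
\]
The operators $B_j$ and $F_s$ are diagonal in the basis $(e_k)$, so $B_jg=F_sB_jf$. Using \eqref{lower} for $f$ and \eqref{local} for each $B_jf$, we obtain
\[
\frac\mu2(\gamma s)^N\|f-P_Nf\|\leq\frac\mu2\|g\|\leq\sum_{j\in J}\|F_sB_jf\|_{U_j}\leq4^N\big(Q(f)+\beta e^{-\delta/\sqrt s}\|f\|\big).
\]
Inserting this into \eqref{low} yields
\[
\|f\|\leq Cs^{-N}Q(f)+Cs^{-N}e^{-\delta/\sqrt s}\|f\|,
\]
with $C$ independent of $f$ and $s$. Fix $s$ so small that $Cs^{-N}e^{-\delta/\sqrt s}\leq1/2$. Then \eqref{goal} follows, and with it \eqref{obs}.

\medskip
\noindent\emph{Step 2. The implication $(ii)\Rightarrow(iii)$.}
\medskip

Suppose that \eqref{wgoc} fails. Since $\partial\Omega$ is a null set, $Z:=\Omega\setminus\bigcup_{j\in J}\omega_j$ has positive measure, and so $L^2(Z)$ is infinite-dimensional. Hence, for each $N$, there is $g\in L^2(\Omega)$ vanishing outside $Z$ with $\|g\|=1$ and $P_Ng=0$. For every $j$, either $M(t_j)=0$ or $g=0$ on $\omega_j$. Thus \eqref{high} gives
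\[
Q(g)=\sum_{j=1}^m\|B_jg+M(t_j)g\|_{\omega_j}\leq\varepsilon_N.
\]
Since $\varepsilon_N\to0$, the inequality \eqref{goal} fails, and so does \eqref{obs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Assume $(i)$. The lower bound in \eqref{obs} implies backward uniqueness. Theorem \ref{thm1} then gives \eqref{wgoc}, so $J\neq\emptyset$ and $(ii)$ holds.

Conversely, assume $(ii)$. The regions $\omega_1=\cdots=\omega_m=\overline\Omega$ satisfy \eqref{goc}, and Theorem \ref{thm1} gives $(i)$.
\end{proof}

\section{Further studies on the geometric observation condition}\label{sec5}

The proof above uses \eqref{goc} only to shrink the regions by some $\delta>0$ while keeping a cover. We now show that the conclusion can fail when the regions merely touch. We write $x_1$ for the first coordinate of $x$, and extend \eqref{series} to $y_0\in\mathcal H^{-4}$ by continuity, so that $y(t_j;y_0)=B_jA^{-2}y_0$ still holds.

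\begin{theorem}\label{thm3}
Let $M\equiv1$. There are $t_1,t_2>0$ at which backward uniqueness holds, and $\theta\in\mathbb R$, with the following property. The sets
\[
\omega_1=\{x\in\overline\Omega:x_1<\theta\},\qquad\omega_2=\{x\in\overline\Omega:x_1>\theta\}
\]
are observation regions satisfying \eqref{wgoc}, but some nonzero $y_0\in\mathcal H^{-4}$ has $y(t_j;y_0)=0$ almost everywhere on $\omega_j$ for $j=1,2$. In particular, \eqref{obs} fails.
\end{theorem}

\begin{remark}
This answers the question in \cite[Remark 3.2]{MWZ} negatively. By Theorem \ref{thm1}, replacing $\omega_1$ by $\{x\in\overline\Omega:x_1<\theta+\eta\}$ restores \eqref{obs}, however small $\eta>0$ is.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm3}]
We first choose the instants, and then the regions.

\medskip
\noindent\emph{Step 1. The choice of $t_1$ and $t_2$.}
\medskip

For $M\equiv1$, \eqref{series} gives $\xi_k''+\lambda_k\xi_k'+\xi_k=0$. So each $\xi_k$ is analytic and not identically zero, and $\xi_k$ and $\xi_k'$ decay exponentially as $t\to+\infty$. Letting $t\to+\infty$ in $\xi_1'(t)+\lambda_1\xi_1(t)+\int_0^t\xi_1=0$, we get $\int_0^\infty\xi_1=0$. Hence $\xi_1$ takes both signs. The zeros of all the $\xi_k$ form a countable set, so we can choose $t_1,t_2>0$ with
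\[
\xi_1(t_1)<0<\xi_1(t_2)\qquad\text{and}\qquad\xi_k(t_2)\neq0\ \text{ for all }k.
\]
The eigenvalues of $B_2$ are nonzero and tend to $-1$. Thus $B_2$ has a bounded inverse, and backward uniqueness holds. The operator $K:=I-B_1B_2^{-1}$ is diagonal, with eigenvalues $1-\xi_k(t_1)/\xi_k(t_2)$, which tend to $0$ by Lemma \ref{limit}. So $K$ is compact and self-adjoint, and $\langle Ke_1,e_1\rangle>1$.

\medskip
\noindent\emph{Step 2. The choice of $\theta$ and $y_0$.}
\medskip

Let $[a,b]$ be the range of $x_1$ on $\overline\Omega$, and let $\Pi_\theta$ be multiplication by the indicator function of $\{x_1<\theta\}$. The map $\theta\mapsto\Pi_\theta$ is strongly continuous and $K$ is compact. Hence $\Pi_\theta K$ and its adjoint $K\Pi_\theta$ are continuous in operator norm, and so is their combination $\Pi_\theta K\Pi_\theta$. Therefore
\[
h(\theta):=\sup_{\|u\|=1}\langle\Pi_\theta K\Pi_\theta u,u\rangle
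\]
is continuous, with $h(a)=0$ and $h(b)>1$. Choose $\theta\in(a,b)$ with $h(\theta)=1$. Then $\omega_1$ and $\omega_2$ are nonempty, and they cover $\overline\Omega$ except for a subset of a hyperplane. So \eqref{wgoc} holds.

The compact self-adjoint operator $\Pi_\theta K\Pi_\theta$ has the eigenvalue $h(\theta)=1$. A corresponding eigenvector $u\neq0$ satisfies $\Pi_\theta u=u$ and $\Pi_\theta(u-Ku)=0$. Put $f:=B_2^{-1}u\neq0$. Then $B_1f=u-Ku$ vanishes on $\omega_1$, and $B_2f=u$ vanishes on $\omega_2$. Thus $y_0:=A^2f\in\mathcal H^{-4}$ has the required property. Since $Q(f)=0$, the inequality \eqref{goal} fails, and so does \eqref{obs}.
\end{proof}

\end{document}
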